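# A SHORT PROOF OF BLUM'S THEOREM ON EMPIRIC DISTRIBUTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Blum proved that the empiric measures of independent observations from an absolutely continuous distribution on $E_k=\mathbb R^k$ converge to that distribution, with probability one, uniformly over all coordinatewise monotone Borel sets. This note derives the theorem, for every $k$, from a single inequality, obtained by moving each cube of a grid one step along a diagonal. No estimate of the boundary of a monotone set is needed.

**2. Introduction.** Throughout, $X_1,X_2,\dots$ are independent random vectors in $E_k$ with common distribution $\mu$, and $\mu_n=n^{-1}\sum_{j\le n}\delta_{X_j}$. The Glivenko–Cantelli theorem was extended from half-lines to half-spaces by Fortet and Mourier [4] for absolutely continuous $\mu$, and by Wolfowitz [10] for every $\mu$. Blum [2] treated the much larger class of monotone sets, for absolutely continuous $\mu$. Later work on monotone sets and functions includes DeHardt [3], Steele [9] and Wright [11]. The last of these gives a necessary and sufficient condition on $\mu$ for uniform convergence over lower layers.

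The simplest earlier proof known to us is a streamlined form of Blum's. One restricts attention to a large cube, divides it into $m^k$ cells, and encloses each monotone set between two unions of cells. One then shows that only $O(m^{k-1})$ cells meet the boundary of the set, converts this into a bound on their $\mu$-measure, and finally removes the restriction to the large cube. Blum wrote out the case $k=2$. For counts of boundary cells in all dimensions see, e.g., Gamarnik and Gaudio [5] or Harms and Yoshida [6]. One can also apply the criterion of Billingsley and Topsøe [1], or the entropy criterion of Steele [9]. These require, besides the general theorem, a uniform estimate of neighborhoods of boundaries or an estimate of combinatorial entropy.

The proof below has no truncation, no finite approximating class, and no boundary or entropy estimate. It compares the true mass of each cube with the empiric mass of the *next* cube along the diagonal, so that boundary cubes need no separate treatment. It uses only the strong law of large numbers, dominated convergence, and approximation of the density of $\mu$ in $L^1$ by a continuous function.

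Several ingredients are borrowed. The grid and the use of the diagonal direction come from [2]. Taking positive parts in order to apply dominated convergence is Scheffé's device [8]. Bounding a discrepancy over monotone sets by the mass left over from an ordered matching is familiar in the theory of stochastic order; see Kamihigashi and Stachurski [7]. We have not found them combined as they are here.

For a sign vector $s\in\{-1,1\}^k$, write $\mathfrak A_s$ for the class of Borel sets $A\subset E_k$ such that

$$x\in A\ \text{ and }\ s_iy_i<s_ix_i\ \ (i=1,\dots,k)\qquad\text{imply}\qquad y\in A.$$

These are the $2^k$ classes of [2]. Their union is denoted by $\mathfrak A$.

THEOREM (Blum). *For every $k\ge1$ and every probability measure $\mu$ on $E_k$ that is absolutely continuous with respect to Lebesgue measure, there is an event of probability one on which*

$$\lim_{n\to\infty}\ \sup_{A\in\mathfrak A}|\mu_n(A)-\mu(A)|=0 .$$

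**3. Proof of the theorem.** For $m=1,2,\dots$, partition $E_k$ into the *$m$-cubes* $\prod_{i=1}^k[\,j_i/m,\,(j_i+1)/m)$, where the $j_i$ are integers. There are countably many cubes in all. By the strong law, with probability one $\mu_n(Q)\to\mu(Q)$ for every such cube $Q$. Fix a sample sequence with this property.

Taking complements carries $\mathfrak A_s$ onto $\mathfrak A_{-s}$ and changes the sign of $\mu(A)-\mu_n(A)$. It is therefore enough to show, for each of the finitely many $s$, that

$$D_s:=\limsup_{n\to\infty}\ \sup_{A\in\mathfrak A_s}\,[\mu(A)-\mu_n(A)]\le 0 .$$

Fix $m$, put $v=s/m$, and let $Q$ range over the $m$-cubes. Then $Q-v$ is again an $m$-cube. Since the cubes are half-open, any $x\in Q$ and $y\in Q-v$ satisfy $s_iy_i<s_ix_i$ for all $i$. Thus, if $A\in\mathfrak A_s$, *the cubes $Q$ that meet $A$ cover $A$, while their translates $Q-v$ are disjoint subsets of $A$.* With $t^+=\max(t,0)$, this gives

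$$\mu(A)-\mu_n(A)\ \le\sum_{Q\cap A\neq\emptyset}[\mu(Q)-\mu_n(Q-v)]\ \le\ \sum_Q\,[\mu(Q)-\mu_n(Q-v)]^+. \tag{3.1}$$

The last sum does not depend on $A$. Its terms are bounded by the numbers $\mu(Q)$, which add up to one, so dominated convergence applies as $n\to\infty$. If $f$ is the density of $\mu$, then $\mu(Q-v)=\int_Qf(x-v)\,dx$, and we obtain

$$D_s\ \le\ \sum_Q\,[\mu(Q)-\mu(Q-v)]^+\ \le\ \int_{E_k}|f(x)-f(x-s/m)|\,dx. \tag{3.2}$$

The integral tends to zero as $m\to\infty$, by the continuity of translation in $L^1$. (For a continuous function $g$ of compact support in place of $f$, this follows from uniform continuity. Replacing $f$ by $g$ changes the integral by at most $2\int|f-g|$, which can be made arbitrarily small.) Hence $D_s\le0$, and the theorem is proved. ∎

Independence served only to give $\mu_n(Q)\to\mu(Q)$ on the cubes. With Birkhoff's ergodic theorem in place of the strong law, the same proof covers every stationary ergodic sequence whose marginal distribution $\mu$ is absolutely continuous.

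At the end of [2] it is conjectured that absolute continuity can be omitted. This is known to be false, and we recall the standard example. Take $k=2$ and let $\mu$ be uniform on the segment joining $(0,1)$ to $(1,0)$. With probability one, for every $n$, the set

$$A_n=\{x:x_1+x_2<1\}\cup\{X_1,\dots,X_n\}$$

belongs to $\mathfrak A_{(1,1)}$ and satisfies $\mu_n(A_n)=1$ and $\mu(A_n)=0$.
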